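\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Capacity of Gaussian Arbitrarily-Varying Channels with Ergodic Fading and General Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a real Gaussian fading channel attacked by a jammer that knows the code but not the message. The fading is any stationary ergodic process of finite power. The transmitter and the jammer each have a stationary stream of side information, which may be delayed, quantized or non-causal. The receiver knows the gains and both streams. For deterministic codes, average error probability and per-block power constraints, we determine the capacity at every jammer power except at most one threshold value. The natural extension of the known formulas for i.i.d.\ fading is false: in the max-min power allocation, the jammer must be credited with everything that it can approximate using a bounded number of guesses. We characterize this knowledge by a correlation criterion. For a jammer that observes nothing it is the Kronecker factor, so spectral lines in the fading can lower the capacity. Symmetrization obeys a stricter condition, namely that one discrete hint lets the jammer reproduce faded codewords exactly. When this condition fails, the capacity is positive at every jammer power.
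\end{abstract}

\section{Introduction}

A wireless receiver must cope both with fading and with anyone else who chooses to transmit. Real fading is correlated in time, and the other parties learn about it late and only in part. In the absence of a jammer, correlation is often harmless: if only the receiver knows the gains, the capacity depends on nothing but their marginal distribution. In this work we ask what a jammer can extract from the memory of the fading and from partial knowledge of it.

Goldsmith and Varaiya in \cite{GV} found the capacity of the fading channel with instantaneous gain information. Caire and Shamai in \cite{CS} and Viswanathan in \cite{Vis} treated imperfect and delayed information at the transmitter. In these results the transmit power is optimized as a function of what the transmitter observes.

Jamming is modeled by the arbitrarily-varying channel (AVC). Hughes and Narayan in \cite{HN} found the capacity of the Gaussian AVC with shared randomness. Csisz\'ar and Narayan in \cite{CN91}, following their work on discrete channels \cite{CN88}, showed that deterministic codes achieve the same rate if the jammer is weaker than the transmitter. Otherwise the jammer \emph{symmetrizes} the channel by sending a codeword of its own, and the capacity is zero. Pereg and Steinberg in \cite{PS} allowed a deterministic gain sequence known to everyone.

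The closest work is that of Hosseinigoki and Kosut \cite{HK}, who introduced the Gaussian arbitrarily-varying fading channel (GAVFC). Their gains are i.i.d., and the transmitter and the jammer each know them not at all, causally, or non-causally. In all nine cases, the capacity is either zero or a max-min in which each party allocates power according to what it observes. They also noticed that a non-causal transmitter shares a secret with the receiver against a causal jammer, which rules out symmetrization.

A separate line of work concerns sequential decisions under partial information. Weissman and Merhav in \cite{WM} observed that a lucky initial guess can beat the mean-optimal predictor forever. Van Handel in \cite{vH} showed that conditional weak mixing excludes this behavior, and that the condition is necessary when the observation $\sigma$-field is shift invariant. The effect matters for jamming, because a jammer only needs to succeed with a probability that does not vanish.

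In this paper we solve the GAVFC for every stationary ergodic fading process of finite power and every stationary pattern of side information that is also known to the receiver. The only case left out is a single threshold value of the jammer's power. The answer has three parts.
\begin{itemize}
\item The rate is a max-min in which the transmitter uses what it \emph{observes}, while the jammer uses what it can \emph{guess}. This makes a difference even for a jammer with no observations, and even for i.i.d.\ gains.
\item Symmetrization is possible at some power if and only if one discrete hint lets the jammer reproduce faded codewords exactly. This says precisely when a secret of the kind found in \cite{HK} exists.
\item What the jammer can guess is described by a correlation criterion. We evaluate it for a jammer without observations, for delayed gains, and for hidden Markov models. The criterion is a version for filtrations of the decomposition into compact and weakly mixing parts due to Koopman and von Neumann, and to Furstenberg and Zimmer \cite{Pet,Fur}.
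\end{itemize}

Sec.~\ref{s:model} gives the model and Sec.~\ref{s:main} the results. Sec.~\ref{s:tools} states four lemmas, whose proofs are in the Appendix. Secs.~\ref{s:non} and \ref{s:imit} prove the capacity theorem, and Sec.~\ref{s:struct} proves the remaining results.

\emph{Notation:} Bold letters are vectors of length $n$, and $\odot$ is their entrywise product. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\cI}$ for its restriction to the coordinates in $\cI$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Also $[N]=\{1,\ldots,N\}$, $|x|^+=\max\{x,0\}$ and $C(x)=\frac12\log(1+x)$. Logarithms are natural, and $\sigma$-fields are taken modulo null sets.

\section{Problem Statement}\label{s:model}

The environment is a standard probability space $(\Omega,\cF,\bbP)$ with an invertible, measure-preserving and ergodic time shift $T$. One may think of $\omega\in\Omega$ as the joint trajectory of the gains and the side information. A random variable $f$ defines the stationary process $f_i=f\circ T^i$ and the vector $\vc f=(f_1,\ldots,f_n)$. The gain $G$ is real, with $0<\E G^2<\infty$. The channel output is
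\begin{equation}
\vc Y=\vc G\odot\vc x+\vc s+\vc V,
\end{equation}
where $\vc x$ is the input, $\vc s$ is the jamming signal, and $\vc V$ is independent white Gaussian noise of variance $\sigma^2>0$.

At time $0$ the transmitter knows a $\sigma$-field $\cA\subset\cF$ and the jammer knows a $\sigma$-field $\cJ\subset\cF$. At time $i$ they know $\cA_i=T^{-i}\cA$ and $\cJ_i=T^{-i}\cJ$. We assume only that nothing is forgotten: $\cA\subset\cA_1$ and $\cJ\subset\cJ_1$. Thus observations made before the block remain available. For example, $\cJ=\sigma(G_k:k\le-d)$ describes a jammer that sees the gains with delay $d$. A vector $\vc a$ is \emph{$\cJ$-adapted} if each entry $a_i$ is $\cJ_i$-measurable, and likewise for $\cA$. The entries of an adapted vector need not be shifts of one another.

Fix $P,\Lambda>0$. An $(N,n)$ code consists of
\begin{itemize}
\item $\cA$-adapted codewords $\vc x(m)$, $m\in[N]$, with $\|\vc x(m)\|^2\le nP$ almost surely,
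\item a decoding function $\Theta(\vc y,\omega)\in[N]$.
\end{itemize}
A \emph{jamming strategy} is a $\cJ$-adapted $\vc s$ with $\|\vc s\|^2\le n\Lambda$ almost surely. It may depend on the code but not on the message. Let $P_e^{(n)}$ be the supremum over strategies of the error probability, averaged over a uniform message, $\omega$ and $\vc V$. Private randomization by the jammer cannot exceed this supremum. A rate $R$ is achievable if there are codes with $\liminf\frac1n\log N\ge R$ and $P_e^{(n)}\to0$. The capacity $C_{\cA,\cJ}$ is the supremum of the achievable rates.

In \cite{HK} the constraint on an informed jammer is written in expectation. We impose it per block, as the codebook lemmas of \cite{HK} do, since otherwise rare strong bursts keep the error probability from vanishing (cf.\ \cite{HN}). To \emph{truncate} an adapted vector means to set it to zero from the first time at which its accumulated energy would exceed the budget. The result is still adapted.

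\section{Main Results}\label{s:main}

We need two ways of extending the jammer's knowledge, one approximate and one exact.

\begin{definition}
For $f\in L^2$ and an integer $K$, let
\[
d_K(f)=\limsup_{n\to\infty}\ \inf_{\vc a^1,\ldots,\vc a^K}\Big(\E\min_{k\in[K]}\tfrac1n\|\vc f-\vc a^k\|^2\Big)^{1/2},
\]
where the $\vc a^k$ are $\cJ$-adapted. We call $f$ \emph{guessable} if $d_K(f)\to0$ as $K\to\infty$. Let $\cJ^*$ be the collection of events with guessable indicators.
\end{definition}

\begin{definition}
A random variable $f$ is \emph{trackable} if there is a random variable $D$ on $\Omega$ with countably many values, the \emph{hint}, such that $f_i$ is $\cJ_i\vee\sigma(D)$-measurable for all $i\ge1$. The channel is \emph{imitable} if $Gx$ is trackable for every $\cA$-measurable $x$.
\end{definition}

Fix a random variable $\chi:\Omega\to[1,2]$ that generates $\cA$. Every $Gx$ as above is a function of $(G,G\chi)$. Hence the channel is imitable if and only if $G$ and $G\chi$ are trackable, and then a single hint serves for all $x$.

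By Theorem~\ref{t:struct} below, $\cJ^*$ is a $\sigma$-field containing $\cJ$. Define
\begin{align*}
\Phi&=\{\varphi\ge0:\ \varphi\text{ is $\cA$-measurable},\ \E\varphi\le P\},\\
\Psi&=\{\psi\ge0:\ \psi\text{ is $\cJ^*$-measurable},\ \E\psi\le\Lambda\},\\
I(\varphi,\psi)&=\E\, C\Big(\frac{G^2\varphi}{\psi+\sigma^2}\Big),\qquad
\Lambda_0=\sup_{\varphi\in\Phi}\E G^2\varphi=P\,\esssup\E[G^2|\cA].
\end{align*}
The threshold $\Lambda_0$ may be infinite.

\begin{theorem}\label{t:main}
If the channel is not imitable, then for every $\Lambda$,
\begin{equation}\label{e:non}
C_{\cA,\cJ}=\sup_{\varphi\in\Phi}\ \inf_{\psi\in\Psi}I(\varphi,\psi)>0.
\end{equation}
If the channel is imitable, then
\begin{equation}\label{e:imit}
C_{\cA,\cJ}=\begin{cases}
\displaystyle\sup_{\varphi\in\Phi:\ \E G^2\varphi>\Lambda}\ \inf_{\psi\in\Psi}I(\varphi,\psi)>0,&\Lambda<\Lambda_0,\\
0,&\Lambda>\Lambda_0.
\end{cases}
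\end{equation}
\end{theorem}

We make no claim about an imitable channel with $\Lambda=\Lambda_0$. The next theorem describes $\cJ^*$, and its condition (iii) involves no optimization over guesses.

\begin{theorem}\label{t:struct}
The collection $\cJ^*$ is a $\sigma$-field containing $\cJ$, and the guessable variables are exactly the elements of $L^2(\cJ^*)$. For bounded $f$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\E[f|\cJ^*]=0$;
\item[(ii)] $\sup_{\vc a}\E\big|\frac1n\sum_{i=1}^na_if_i\big|\to0$, where $\vc a$ ranges over $\cJ$-adapted vectors with $|a_i|\le1$;
\item[(iii)] $\frac1n\sum_{k=1}^n\E\big|\E[f_0f_k|\cJ_k]\big|\to0$.
\end{enumerate}
\end{theorem}

Let $\cK$ be the Kronecker factor, that is, the $\sigma$-field generated by the eigenfunctions of $T$. It carries the almost periodic part of the environment, and it is trivial exactly when $T$ is weakly mixing \cite{Pet}.

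\begin{theorem}\label{t:cases}\mbox{}
\begin{enumerate}
\item[(a)] If $\cJ$ is trivial, then $\cJ^*=\cK$. If also the gains generate $\cF$, the channel is imitable if and only if the gain sequence is periodic.
\item[(b)] If $\bigvee_i\cJ_i=\cF$, then $\cJ^*=\cJ$, and the channel is imitable if and only if $G$ and $G\chi$ are $\cJ$-measurable.
\item[(c)] Let $\cF$ be generated by a stationary irreducible finite-state Markov chain $(\Xi_k)$. Let $\cJ=\sigma(O_k:k\le-d)$, where $O_k$ is a fixed function of $\Xi_k$ and $d\in\mathbb Z$. Then
\[
\cJ^*=\bigcap_{n\ge1}\big(\cJ\vee\sigma(\Xi_k:k\le-n)\big).
\]
\end{enumerate}
\end{theorem}

In (c), the jammer is as strong as if its filter had been started from the true state in the remote past. The same $\sigma$-field appears in the sufficient conditions of \cite{vH}.

\begin{corollary}\label{c:blind}
Let $\cA$ and $\cJ$ be trivial, and let the gains be non-periodic and generate $\cF$. The capacity is the infimum of $I(P,\psi)$ over $\cK$-measurable $\psi\ge0$ with $\E\psi\le\Lambda$. It equals the i.i.d.\ value $I(P,\Lambda)$ if and only if the process $1/(G_i^2P+\Lambda+\sigma^2)$, after centering, has a spectral measure without atoms.
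\end{corollary}

\begin{corollary}\label{c:delay}
Let the gains generate $\cF$, with $G\ne0$ almost surely. Let $\cA=\sigma(G_k:k\le-a)$ and $\cJ=\sigma(G_k:k\le-d)$, where $-\infty\le a\le\infty$ and $-\infty\le d<\infty$. Then Theorem~\ref{t:main} holds with $\cJ^*=\cJ$. The channel is imitable if and only if $d\le\min\{a,0\}$ or $G_0$ is a function of $(G_k)_{k<0}$.
\end{corollary}

A lead of one symbol over the jammer therefore suffices to prevent symmetrization, unless the fading is determined by its past, in which case no lead suffices. For i.i.d.\ continuous gains and the nine patterns of \cite{HK}, the factor $\cK$ is trivial, and Jensen's inequality reduces $\varphi$ and $\psi$ to constants or functions of $G_0$. Away from $\Lambda=\Lambda_0$, we thus recover the five expressions of \cite[Theorem~1]{HK}.

The criterion for positive capacity extends to a jammer whose measurements are private.

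\begin{corollary}\label{c:private}
Suppose the decoder sees only $\vc Y$, $\vc G$ and $\cA_n$. The capacity is still positive if the channel is not imitable or $\Lambda<\Lambda_0$, and it is zero if the channel is imitable and $\Lambda>\Lambda_0$.
\end{corollary}

Two examples show that $\cJ^*$ cannot be replaced by $\cJ$.

\emph{Example 1 (one marginal, three capacities).} Let $G\in\{0,1\}$ with $\bbP\{G=1\}=\frac14$, let $\cA$ and $\cJ$ be trivial, and let $\Lambda>P/4$. The results above give
\begin{center}
\begin{tabular}{l|l}
Gain sequence&Capacity\\\hline
i.i.d.&$\frac14C\big(P/(\Lambda+\sigma^2)\big)$\\
$\ind\{(\theta+i\alpha)\bmod1<\frac14\}$, $\theta$ uniform, $\alpha$ irrational&$\frac14C\big(P/(4\Lambda+\sigma^2)\big)$\\
period $4$, uniform phase&$0$
\end{tabular}
\end{center}

\emph{Example 2 (differential feedback).} This example adapts \cite[Example~1.3]{vH}. Let $U_k$ be i.i.d.\ uniform on $\mathbb R/\mathbb Z$, and let $G=g(U_0)$ have a continuous law, such as the Rayleigh law. Let $\cA$ be trivial and $\cJ=\sigma(U_k-U_{k-1}:k\le0)$. The gains are i.i.d., and each one is independent of all that the jammer ever sees. Yet a guess of $U_0$ within $1/K$ gives every $U_i$ within $1/K$, so $G$ is $\cJ^*$-measurable. It is not trackable, because $G_1$ is continuous and independent of $\cJ_1$. Hence for every $\Lambda$ the capacity is $\inf I(P,\psi(G))$ over functions $\psi\ge0$ with $\E\psi(G)\le\Lambda$. This is strictly less than $I(P,\Lambda)$. If the $U_k$ are instead uniform on a finite cyclic group, then $U_0$ is a hint, and the capacity is zero for $\Lambda>P\,\E G^2$.

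\section{Auxiliary Results and Tools}\label{s:tools}

For $t\ge0$ put
\begin{equation}\label{e:w}
w(h,t)=-\frac{\partial}{\partial t}C\Big(\frac{h^2}{t+\sigma^2}\Big)=\frac1{2(t+\sigma^2)}-\frac1{2(h^2+t+\sigma^2)}\le\frac1{2(t+\sigma^2)}.
\end{equation}
The function $I$ is finite on $\Phi\times\Psi$, since $C(uv)\le C(u)+C(v)$. It is concave in $\varphi$ and convex in $\psi$. Also $\inf_\Psi I(\varphi,\cdot)>0$ whenever $\E G^2\varphi>0$, because $\bbP\{\psi>t\}\le\Lambda/t$ for all $\psi\in\Psi$. This gives the strict inequalities in Theorem~\ref{t:main}.

The first lemma supplies one jamming profile that works against all codes.

\begin{lemma}\label{l:minimax}
Let $\Phi'\subset\Phi$ be nonempty and convex, and let $\eps>0$. There is a bounded $\psi\in\Psi$ with $\E\psi<\Lambda$ and $\sup_{\Phi'}I(\cdot,\psi)\le\sup_{\Phi'}\inf_\Psi I+\eps$.
\end{lemma}

The second supplies one decoding metric that works against all jammers. As is usual for convex families of channels \cite{CN95}, the metric is built from the least favorable channel.

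\begin{lemma}\label{l:metric}
Let $\varphi\in\Phi$ be bounded, let $H=G\sqrt\varphi$, and let $0<R'<\inf_\Psi I(\varphi,\cdot)$. There exist a bounded random variable $Q\ge\sigma^2$, a constant $B\ge1$, and a function $\mu(x,y,h,q)$ on $\mathbb R^3\times[\sigma^2,\infty)$ with the following properties. The function $\mu$ is $B$-Lipschitz in each argument and $|\mu|\le B$. For independent $X\sim\mathcal N(0,1)$ and $V\sim\mathcal N(0,\sigma^2)$,
\begin{equation}\label{e:exp}
\E e^{\mu(X,y,h,q)}\le1\quad\text{for all }y,h,q,
\end{equation}
and $\bar\mu(h,q,s)=\E\mu(X,hX+s+V,h,q)$ satisfies
\begin{equation}\label{e:mean}
\sup_{\text{strategies }\vc s}\bbP\Big\{\frac1n\sum_{i=1}^n\bar\mu(H_i,Q_i,s_i)<R'\Big\}\to0.
\end{equation}
If $\cJ=\cF$, then $Q$ is a function of $H$.
\end{lemma}

The third lemma follows the codebook argument of \cite{CN88} in the form given by Kosut and Kliewer \cite[Theorem~1]{KK}. Their bound has a factor of order $n$ where we need the constant $L$.

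\begin{lemma}\label{l:code}
Fix an integer $K$ and $R,\rho,c_0,\beta>0$. Put $M=\lfloor e^{nR}\rfloor$ and $L=(c_0+1)/\rho$. Let $\vc X$ and $\vc X(k,m)$, $k\in[K]$, $m\in[M]$, be i.i.d. For each of at most $e^{c_0n}$ indices $z$, let $u_z$ and $b_z$ be $[0,1]$-valued functions such that, for all $\vc x$ and $\vc x'$,
\[
\E b_z(\vc x,\vc X)\le e^{-n(R+\rho)},\qquad \E b_z(\vc X,\vc x')\le\beta.
\]
With probability tending to one, simultaneously for all $z$,
\begin{equation}\label{e:code}
\frac1{KM}\sum_{k,m}\min\Big\{1,\ u_z(\vc X(k,m))+\sum_{m'\ne m}b_z(\vc X(k,m),\vc X(k,m'))\Big\}\le\E u_z(\vc X)+\frac{2L\beta}K+\frac3n.
\end{equation}
\end{lemma}

The last lemma turns the absence of a hint into a quantitative bound on forgery.

\begin{lemma}\label{l:forge}
Suppose $F$ is not trackable, and let $\eps>0$. There are an integer $r$, a number $\eta>0$, and a $\cJ$-measurable $\pi\in[0,1]$ with $\E\pi\le\eps$, such that for every $t\ge0$ and every $\cJ$-adapted $\vc a$,
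\[
\bbP\big\{|F_{t+i}-a_{t+i}|\le\eta\text{ for all }i\in[r]\ \big|\ \cJ_t\big\}\le\pi_t.
\]
\end{lemma}

\section{Capacity Proof for Non-Imitable Channels}\label{s:non}

\subsection{Converse Proof}

This argument applies to every channel. Take codes that achieve a rate $R>0$, and define
\begin{equation}\label{e:phibar}
p_i=\frac1N\sum_{m=1}^Nx_i(m)^2,\qquad\bar\varphi^{(n)}=\frac1n\sum_{i=1}^np_i\circ T^{-i}\in\Phi.
\end{equation}
Fix a bounded $\psi\in\Psi$ with $\E\psi<\Lambda$, and a small $\eps>0$. Since $\psi$ is guessable, there is a $K$ such that for all large $n$ we can find $\cJ$-adapted $\vc a^1,\ldots,\vc a^K\ge0$ and an index $D=D(\omega)\in[K]$ with
\begin{equation}\label{e:guess}
\frac1n\sum_{i=1}^n\E|\psi_i-a_i^D|\le\eps.
\end{equation}

Let $Z_i$ be independent standard Gaussian variables. Consider the auxiliary channel in which $s_i=\sqrt{a_i^D}Z_i$, and let $P'$ be the error probability of the code on it. For each fixed $k$, the truncation of $(\sqrt{a_i^k}Z_i)_i$ is a randomized jamming strategy. It coincides with the auxiliary signal when $D=k$ and the budget is not exceeded. Therefore
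\begin{equation}\label{e:aux}
P'\le KP_e^{(n)}+\bbP\Big\{\sum_ia_i^DZ_i^2>n\Lambda\Big\}\le\frac{\eps}{\Lambda-\E\psi}+o(1),
\end{equation}
where the last step uses $\frac1n\sum_i\psi_iZ_i^2\to\E\psi$ in probability, \eqref{e:guess} and Markov's inequality.

Given $\omega$, the auxiliary channel has independent Gaussian noises. Fano's inequality gives
\begin{align}
(1-P')\log N-\log2&\le\sum_{i=1}^n\E\,C\Big(\frac{G_i^2p_i}{a_i^D+\sigma^2}\Big)\nonumber\\
&\le\sum_{i=1}^nI(p_i\circ T^{-i},\psi)+\frac{n\eps}{2\sigma^2}\label{e:f1}\\
&\le nI(\bar\varphi^{(n)},\psi)+\frac{n\eps}{2\sigma^2},\label{e:f2}
\end{align}
where \eqref{e:f1} uses \eqref{e:w}, \eqref{e:guess} and stationarity, and \eqref{e:f2} uses concavity. Letting $n\to\infty$ and then $\eps\to0$, we obtain from \eqref{e:aux} that
\begin{equation}\label{e:conv}
R\le\limsup_{n\to\infty}I(\bar\varphi^{(n)},\psi).
\end{equation}
Lemma~\ref{l:minimax} with $\Phi'=\Phi$ now gives the upper bound in \eqref{e:non}.

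\subsection{Achievability Proof}\label{s:ach}

As in Ahlswede's elimination technique \cite{Ahl}, a short prefix carries a key that selects one of several codebooks. The jammer may spend its entire energy on the prefix. We protect the prefix by making its amplitude so large that a forgery must match the fading with high precision.

\emph{Parameters:} Let $R>0$ be less than the right side of \eqref{e:non}. If $\varphi^{(j)}\uparrow\varphi$ in $\Phi$, then dominated convergence gives
\begin{equation}\label{e:approx}
\sup_{\psi\in\Psi}\big(I(\varphi,\psi)-I(\varphi^{(j)},\psi)\big)\le\frac12\E\log\frac{\sigma^2+G^2\varphi}{\sigma^2+G^2\varphi^{(j)}}\to0.
\end{equation}
So there are a bounded $\varphi\in\Phi$ and $\delta,\rho>0$ with $\E\varphi+\delta<P$ and $R+5\rho<\inf_\Psi I(\varphi,\cdot)$. Apply Lemma~\ref{l:metric} with $R'=R+5\rho$, and set $\tau=\rho/(4B)$.

Choose finite-valued quantizations $\tilde H$ of $H$ and $\tilde Q\ge\sigma^2$ of $Q$, with $\|H-\tilde H\|_2<\tau$ and $\|Q-\tilde Q\|_2<\tau$. The ball of radius $\sqrt{n\Lambda}$ contains a $\tau\sqrt n$-net with at most $(1+2\sqrt\Lambda/\tau)^n$ points. Consider the triples $z=(\tilde{\vc h},\tilde{\vc q},\tilde{\vc s})$ made of a value of $\tilde{\vc H}$, a value of $\tilde{\vc Q}$ and a net point. There are at most $e^{c_0n}$ of them for some constant $c_0$. Let $L=(c_0+1)/\rho$. Call $z$ \emph{good} if
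\[
\frac1n\sum_i\bar\mu(\tilde h_i,\tilde q_i,\tilde s_i)\ge R+4\rho.
\]
Given a strategy, let $z(\omega)$ consist of $\tilde{\vc H}$, $\tilde{\vc Q}$ and the net point nearest to $\vc s$. The function $\bar\mu$ is $2B$-Lipschitz in $h$ and $B$-Lipschitz in $q$ and $s$. By the ergodic theorem, quantization changes the average in \eqref{e:mean} by at most $4B\tau=\rho$ with probability tending to one. Hence $z(\omega)$ is good with probability tending to one, uniformly over strategies.

Since the channel is not imitable, there is $\chi'\in\{1,\chi\}$ such that $F=G\chi'$ is not trackable. Let $\gamma=\|G\|_2\le\|F\|_2$ and $L_0=32\Lambda/(\delta\gamma^2)$. Fix $\eps>0$, and take $r,\eta,\pi$ from Lemma~\ref{l:forge} with $\E\pi\le\eps/(2L_0)$. Let $\theta=\min\{\gamma/12,\ \eta/(6\sqrt r)\}$, and choose $K$ so that
\begin{equation}\label{e:K}
\frac{8\Lambda}{\delta\theta^2K}+\frac{2L}K\le\eps.
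\end{equation}
None of these constants depends on $n$. Finally let $\ell=\lfloor\sqrt n\rfloor$ and $A^2=\delta n/(8\ell)$, so that $A\to\infty$. The prefix consists of the first $2K\ell$ symbols, divided into consecutive segments $\cI_1,\ldots,\cI_K$ of length $2\ell$.

\emph{Codebook generation:} Draw independent vectors $\vc X(k,m)\sim\mathcal N(0,\vc I_n)$ for $k\in[K]$ and $m\in[M]$, where $M=\lfloor e^{nR}\rfloor$. The message is the pair $(k,m)$. One realization of the codebook will be fixed below.

\emph{Encoding:} Send $A\chi'_i$ for $i\in\cI_k$ and zero on the other segments. This costs energy at most $\delta n$. After the prefix, send $\sqrt{\varphi_i}X_i(k,m)$, truncating if necessary.

\emph{Decoding:} Accept segment $j$ if $\|\vc Y/A-\vc F\|_{\cI_j}\le2\theta\sqrt\ell$. Let $\hat k$ be the unique accepted segment. With $\tilde{\vc h}$ and $\tilde{\vc q}$ the observed values, define the score
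\[
\Gamma(\vc x,\vc y)=\frac1n\sum_{i=1}^n\mu(x_i,y_i,\tilde h_i,\tilde q_i)-R.
\]
Let $\hat m$ be the unique index with $\Gamma(\vc X(\hat k,\hat m),\vc Y)\ge2\rho$. If either choice does not exist or is not unique, count an error.

\emph{Analysis of the error in the key:} Fix a strategy and put $\vc a=\vc s/A$, so that
\begin{equation}\label{e:budget}
\|\vc a\|^2\le8\ell\Lambda/\delta.
\end{equation}
Let $\cI_j'$ be the first half of $\cI_j$, and let $t_j$ be the last index of $\cI'_j$. With probability tending to one,
\begin{equation}\label{e:typ}
\|\vc V/A\|_{\cI_j}\le\theta\sqrt\ell\quad\text{and}\quad\|\vc F\|_{\cI'_j}\ge\tfrac34\gamma\sqrt\ell\quad\text{for all }j\in[K].
\end{equation}
Under \eqref{e:typ}, the true segment is rejected only if $\|\vc a\|_{\cI_k}>\theta\sqrt\ell$. By \eqref{e:budget}, at most $8\Lambda/(\delta\theta^2)$ segments have this property. Since $k$ is uniform and independent of $\vc a$, this event has probability at most $8\Lambda/(\delta\theta^2K)$.

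Now suppose that \eqref{e:typ} holds and a segment $j\ne k$ is accepted. Then $\|\vc a-\vc F\|_{\cI_j}\le3\theta\sqrt\ell$, which has two consequences. First, the event
\[
\mathcal H_j=\{\|\vc a\|_{\cI'_j}\ge\gamma\sqrt\ell/2\}\in\cJ_{t_j}
\]
occurs. By \eqref{e:budget}, at most $L_0$ of the events $\mathcal H_1,\ldots,\mathcal H_K$ can occur together. Second, at most $9\theta^2\ell/\eta^2\le\ell/(4r)$ indices in $\cI_j$ have $|a_i-F_i|>\eta$. Let $\mathcal B_t$ be the event in Lemma~\ref{l:forge}. Each such index rules out at most $r$ of these events, so for large $n$ at least $\ell/2$ of the events $\mathcal B_t$ with $t_j\le t\le t_j+\ell-r$ occur. Thus the probability of \eqref{e:typ} together with a false acceptance is at most
\begin{align}
\sum_{j=1}^K\frac2\ell\sum_{t=t_j}^{t_j+\ell-r}\bbP(\mathcal H_j\cap\mathcal B_t)
&\le2\sum_{j=1}^K\E\Big[\ind_{\mathcal H_j}\frac1\ell\sum_{t=t_j}^{t_j+\ell-1}\pi_t\Big]\label{e:k1}\\
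&\le2L_0\E\pi+2K\,\E\Big|\frac1\ell\sum_{t=1}^{\ell}\pi_t-\E\pi\Big|\le\eps+o(1),\label{e:k2}
\end{align}
where \eqref{e:k1} uses Lemma~\ref{l:forge} and $\mathcal H_j\in\cJ_t$, and \eqref{e:k2} uses stationarity and the ergodic theorem. The bound is uniform over strategies.

\emph{Analysis of the remaining error:} For a good triple $z$, let $\tilde{\vc Y}(\vc x)=\tilde{\vc h}\odot\vc x+\tilde{\vc s}+\vc V$, and define the following probabilities over $\vc V$:
\[
u_z(\vc x)=\bbP\{\Gamma(\vc x,\tilde{\vc Y}(\vc x))<3\rho\},\qquad
b_z(\vc x,\vc x')=\bbP\{\Gamma(\vc x',\tilde{\vc Y}(\vc x))\ge\rho\}.
\]
Chebyshev's inequality gives $\E u_z(\vc X)\le B^2/(n\rho^2)$. By \eqref{e:exp} and Markov's inequality, $\E b_z(\vc x,\vc X)\le e^{-n(R+\rho)}$. Hence Lemma~\ref{l:code} applies to the good triples with $\beta=1$.

Let $\mathcal E$ be the event that the encoder does not truncate and that $\|(\vc H-\tilde{\vc H})\odot\vc X(k,m)\|\le\tau\sqrt n$. This event does not involve the jammer. Its probability, averaged over codebooks, tends to one by the ergodic theorem. By Markov's inequality we may therefore fix codebooks that satisfy both \eqref{e:code} and $\bbP(\mathcal E)\to1$.

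Take $z=z(\omega)$. On $\mathcal E$, the vectors $\vc Y$ and $\tilde{\vc Y}(\vc X(k,m))$ differ outside the prefix by a vector of norm at most $2\tau\sqrt n$. For every codeword, the two resulting scores differ by at most $2B\tau+4BK\ell/n$, which is less than $\rho$ for large $n$. So if $\mathcal E$ holds, $z$ is good and $\hat k=k$, an error requires one of the events that define $u_z$ and $b_z$. The triple $z(\omega)$ is independent of $(k,m,\vc V)$, so \eqref{e:code} bounds the probability of this by $2L/K+o(1)$.

Adding the bounds and using \eqref{e:K} gives $P_e^{(n)}\le2\eps+o(1)$. Since $\eps$ is arbitrary, $R$ is achievable.

\section{Capacity Proof for Imitable Channels}\label{s:imit}

\subsection{Converse Proof}

Take codes that achieve $R>0$, and let $D$ be a common hint for $G$ and $G\chi$. For each value $d$ of $D$ and each message $m$, there is a $\cJ$-adapted vector that equals $\vc G\odot\vc x(m)$ on $\{D=d\}$. Let $\vc s^{d,m}$ be its truncation. Call $m$ \emph{weak} at $\omega$ if $\|\vc G\odot\vc x(m)\|^2\le n\Lambda$, and let $\zeta(\omega)$ be the fraction of weak messages.

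Suppose $D(\omega)=d$ and $m\ne m'$ are both weak. Message $m$ under strategy $\vc s^{d,m'}$ and message $m'$ under strategy $\vc s^{d,m}$ produce the same output. Given $\omega$, their error probabilities therefore sum to at least one. Averaging over $m$, $m'$ and $\omega$, and summing over $d$ in a finite set $\mathcal D$, we get
\[
|\mathcal D|\,P_e^{(n)}\ge\frac12\Big(\E\zeta^2-\frac1N-\bbP\{D\notin\mathcal D\}\Big).
\]
The hint does not depend on $n$ and $\mathcal D$ is arbitrary, so $\E\zeta\to0$. With $\bar\varphi^{(n)}$ as in \eqref{e:phibar},
\begin{equation}\label{e:energy}
\E G^2\bar\varphi^{(n)}=\frac1{nN}\sum_m\E\|\vc G\odot\vc x(m)\|^2\ge\Lambda(1-\E\zeta)\to\Lambda.
\end{equation}
This is impossible if $\Lambda>\Lambda_0$, so the capacity is then zero.

If $\Lambda<\Lambda_0$, the convex set $\Phi'=\{\varphi\in\Phi:\E G^2\varphi>\Lambda\}$ contains some $\varphi^0$. For $0<t<1$, \eqref{e:energy} shows that $(1-t)\bar\varphi^{(n)}+t\varphi^0\in\Phi'$ for large $n$. By concavity, $(1-t)I(\bar\varphi^{(n)},\psi)\le\sup_{\Phi'}I(\cdot,\psi)$. We insert this into \eqref{e:conv}, let $t\to0$, and apply Lemma~\ref{l:minimax}. This gives the upper bound in \eqref{e:imit}.

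\subsection{Achievability Proof}\label{s:ach2}

Let $\Lambda<\Lambda_0$, and let $R>0$ be less than the value in \eqref{e:imit}. We use the scheme of Sec.~\ref{s:ach} with $K=1$ and no prefix. As in \cite{CN91}, impostors are rejected because the jammer lacks the energy to produce them.

By \eqref{e:approx} and monotone convergence, we can choose $\varphi$ and $\rho$ as before and also have $\|H\|_2>\sqrt\Lambda+5\rho$. Add the condition $\|\tilde{\vc h}\|\ge\sqrt n(\sqrt\Lambda+4\rho)$ to the definition of a good triple. Since $\tau<\rho$, the triple $z(\omega)$ is still good with probability tending to one. In the decoder and in $u_z$ and $b_z$, replace $\Gamma$ by $\min\{\Gamma,\Gamma'\}$, where
\[
\Gamma'(\vc x,\vc y)=\frac{\langle\vc y,\vc e(\vc x)\rangle}{\sqrt n}-\sqrt\Lambda,\qquad
\vc e(\vc x)=\frac{\tilde{\vc h}\odot\vc x}{\|\tilde{\vc h}\odot\vc x\|},
\]
and $\vc e(\vc x)=0$ if the denominator vanishes.

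The entries of $\tilde{\vc h}$ are bounded by a constant $h_{\max}$. The variables $\|\tilde{\vc h}\odot\vc X\|^2-\|\tilde{\vc h}\|^2$ and $\langle\tilde{\vc s}+\vc V,\tilde{\vc h}\odot\vc X\rangle$ thus have mean zero and variance $O(n)$, uniformly in $z$. It follows that $\Gamma'(\vc X,\tilde{\vc Y}(\vc X))\ge3\rho$ with probability tending to one, so $\E u_z(\vc X)\to0$ uniformly over good triples.

The bound on $\E b_z(\vc x,\vc X)$ still holds. Moreover, $\langle\tilde{\vc s},\vc e(\vc x')\rangle\le\sqrt{n\Lambda}$, so for every $\vc x'$,
\[
\E b_z(\vc X,\vc x')\le\bbP\big\{\langle\tilde{\vc h}\odot\vc X+\vc V,\vc e(\vc x')\rangle\ge\rho\sqrt n\big\}\le\frac{h_{\max}^2+\sigma^2}{n\rho^2}.
\]
Hence Lemma~\ref{l:code} applies with any fixed $\beta>0$. On $\mathcal E$, replacing $\tilde{\vc Y}$ by $\vc Y$ changes $\Gamma'$ by at most $2\tau<\rho$. The previous analysis now gives $P_e^{(n)}\le2L\beta+o(1)$, and $\beta$ is arbitrary. This completes the proof of Theorem~\ref{t:main}.

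\section{Proofs for the Jammer's Effective Knowledge}\label{s:struct}

\subsection{Proof of Theorem~\ref{t:struct}}

This proof uses no other result of the paper. We have $|d_K(f)-d_K(g)|\le\|f-g\|_2$, so the guessable variables form a closed set, and this set contains $L^2(\cJ)$. A Lipschitz function of two guessable variables is guessable, as one sees by applying it to all pairs of guesses. Hence $\cJ^*$ is a $\sigma$-field and every element of $L^2(\cJ^*)$ is guessable. Conversely, if $f$ is guessable, so is $\ind\{f>c\}=\lim_k\min\{1,k|f-c|^+\}$ for each $c$. Thus $f$ is $\cJ^*$-measurable.

\emph{(iii) implies (ii):} Expand the square and condition each term on the later of its two times. This gives
\[
\E\Big(\frac1n\sum_ia_if_i\Big)^2\le\frac{\|f\|_2^2}n+\frac2n\sum_{k=1}^n\E\big|\E[f_0f_k|\cJ_k]\big|.
\]

\emph{(ii) implies (iii):} Let $a_k$ be the sign of $\E[f_0f_k|\cJ_k]$. The average in (iii) equals $\E[f_0\,\frac1n\sum_ka_kf_k]$, and $f_0$ is bounded.

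\emph{(ii) implies (i):} Let $g$ be $\cJ^*$-measurable with $|g|\le1$. Guesses for $g$ may be clipped to $[-1,1]$. If $\vc a^D$ is the best of $K$ guesses, then
\[
|\E fg|=\frac1n|\E\langle\vc f,\vc g\rangle|\le\frac1n\E|\langle\vc f,\vc g-\vc a^D\rangle|+\sum_{k=1}^K\frac1n\E|\langle\vc f,\vc a^k\rangle|.
\]
Letting $n\to\infty$ gives $|\E fg|\le\|f\|_2\,d_K(g)$, which tends to zero as $K\to\infty$.

\emph{(i) implies (ii):} Suppose (ii) fails. Then for some $c>0$ and infinitely many $n$, there are an adapted $\vc a$ with $|a_i|\le1$ and a random sign $\xi\in\{-1,1\}$ such that $\E[\xi\frac1n\sum_ia_if_i]\ge c$. Set $a_i=0$ for $i>n$, and define
\[
g^{(n)}=\frac1n\sum_{l=1}^n(\xi a_l)\circ T^{-l}.
\]
Then $|g^{(n)}|\le1$ and $\E fg^{(n)}\ge c$. A subsequence converges weakly in $L^2$ to some $g$ with $\E fg\ge c$. We show that $g$ is guessable, which contradicts (i).

Call $g'$ an \emph{$(m,\eps)$-mixture} if there are a finite probability vector $(p_l)$, random signs $\xi^l$, and $\cJ$-adapted sequences $(b^l_j)_{j\in[m]}$ bounded by one, such that
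\[
\Big|g'\circ T^j-\sum_lp_l\,\xi^l\,b_j^l\Big|\le\eps\quad\text{for all }j\in[m].
\]
The signs may be arbitrary functions of $\omega$, but they do not depend on $j$. The $(m,\eps)$-mixtures form a convex set. Shifting the index of summation gives
\[
\Big|g^{(n)}\circ T^j-\frac1n\sum_{l=1}^n(\xi\circ T^{-l})(a_{l+j}\circ T^{-l})\Big|\le\frac jn,
\]
and $a_{l+j}\circ T^{-l}$ is $\cJ_j$-measurable. So $g^{(n)}$ is an $(m,m/n)$-mixture. By Mazur's lemma, for all $m$ and $\eps$ there is an $(m,\eps)$-mixture $g'$ with $\|g-g'\|_2\le\eps$.

We now use Maurey's sampling argument \cite{Pis}. Draw $l_1,\ldots,l_r$ independently from $(p_l)$. For each $\omega$ and $j$, the average $\frac1r\sum_t\xi^{l_t}b_j^{l_t}$ has mean $\sum_lp_l\xi^lb^l_j$ and variance at most $1/r$. Hence some fixed choice of $l_1,\ldots,l_r$ satisfies
\[
\Big(\E\frac1m\sum_{j=1}^m\Big(g\circ T^j-\frac1r\sum_{t=1}^r\xi^{l_t}b_j^{l_t}\Big)^2\Big)^{1/2}\le2\eps+r^{-1/2}.
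\]
For every $\omega$, the approximating sequence is one of the $2^r$ adapted sequences $\frac1r\sum_t\pm b^{l_t}$. Since $m$ and $\eps$ are arbitrary, $d_{2^r}(g)\le r^{-1/2}$. Thus $g$ is guessable.

\subsection{Proof of Theorem~\ref{t:cases}}

We use the following observation. Let $\cT$ and $\cT'$ be $\sigma$-fields, and suppose that $\E[f|\cT]=0$ implies $\E[f|\cT']=0$ for bounded $f$. Then $\cT'\subset\cT$. Indeed, for bounded $\cT'$-measurable $g$ and $f=g-\E[g|\cT]$, we have $\E f^2=\E fg=0$.

(a) Condition (iii) now reads $\frac1n\sum_k|\E f_0f_k|\to0$. By Wiener's lemma, this holds if and only if the spectral measure of $f$ has no atoms, which is equivalent to $\E[f|\cK]=0$ \cite{Pet}. So $\cJ^*=\cK$. If $G$ is trackable, the law of $(G_i)_{i\ge1}$ has an atom. By Poincar\'e recurrence this atom is a periodic sequence, and by ergodicity its shifts carry all the probability. Conversely, if the gains are periodic and generate $\cF$, then $\cF$ is finite and $\omega$ itself is a hint.

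(b) If $f$ is bounded and $\E[f|\cJ]=0$, then $\E[f_0f_k|\cJ_k]=\E[(f_0-\E[f_0|\cJ_k])f_k|\cJ_k]$. This tends to zero in $L^1$ by martingale convergence, so $\cJ^*=\cJ$. Every bounded function of a trackable variable is guessable, using one guess for each of the $K$ likeliest hints. So here the trackable variables are exactly the $\cJ$-measurable ones.

(c) Let $\cT^n=\cJ\vee\sigma(\Xi_k:k\le-n)$ and $\cT=\bigcap_n\cT^n$. Let $f$ depend on finitely many states. By the Markov property, $\E[f|\cT^n]\circ T^n$ is $\cJ_n\vee\sigma(\Xi_0)$-measurable for large $n$. Its $L^2$ distance from $\E[f|\cT]\circ T^n$ tends to zero by reverse martingale convergence. Thus $\E[f|\cT]$ is guessable, with one guess for each value of $\Xi_0$. Such $f$ are dense in $L^2$, so $\cT\subset\cJ^*$.

Conversely, let $f$ be bounded with $\E[f|\cT]=0$. If $f'$ is a bounded function of $(\Xi_k)_{k\le r}$, then
\[
\E\big|\E[f'f_k|\cJ_k]\big|\le\|f'\|_\infty\,\E\big|\E[f|\cT^{k-r}]\big|\to0\quad\text{as }k\to\infty.
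\]
Approximating $f_0$ in $L^1$ by such $f'$ gives (iii). Hence $\cJ^*\subset\cT$.

\subsection{Proofs of the Corollaries}

The formula in Corollary~\ref{c:blind} follows from Theorems~\ref{t:main} and \ref{t:cases}(a). At the constant $\Lambda$, the convex function $I(P,\cdot)$ has derivative $-\E[w(G\sqrt P,\Lambda)(\psi-\Lambda)]$ in the direction $\psi-\Lambda$. So the constant is a minimizer if and only if $\E[w(G\sqrt P,\Lambda)|\cK]$ is constant. By \eqref{e:w}, this is the stated spectral condition.

In Corollary~\ref{c:delay}, Theorem~\ref{t:cases}(b) applies, and imitability means $\sigma(G)\vee\cA\subset\cJ$. This holds if $d\le\min\{a,0\}$. It also holds if $G_0$ is a function of its past, since then $\cJ=\cF$. If $d>\min\{a,0\}$, the inclusion makes some $G_k$ with $k>-d$ a function of earlier gains. By stationarity, $G_0$ is then a function of its past.

In Corollary~\ref{c:private}, the converse holds because the decoder knows less. For achievability, apply Lemma~\ref{l:metric} with $\cF$ in place of $\cJ$, and with a small $R'>0$. Then \eqref{e:mean} covers all the actual strategies, and $Q$ is a function of $H$. The decoders of Secs.~\ref{s:ach} and \ref{s:ach2} then use only $\vc Y$, $\vc H$ and $\vc F$, all of which are available.

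\section{Conclusion}

We found the capacity of the GAVFC with stationary ergodic fading and stationary side information known to the receiver, except for imitable channels at $\Lambda=\Lambda_0$. What the jammer can guess approximately determines how well it allocates noise, and what it can reproduce exactly determines whether it can symmetrize. In the i.i.d.\ settings of \cite{HK}, both notions reduce to what the jammer observes. Two questions remain open. One is the capacity at the threshold. The other is the exact rate when the jammer's measurements are hidden from the receiver. In that case Theorem~\ref{t:main} gives an upper bound, and Corollary~\ref{c:private} decides positivity away from the threshold.

\appendices

\section{Proof of Lemma~\ref{l:minimax}}

For $B>0$ and $0<t<1$, let $\Psi'=\{\psi\in\Psi:\psi\le B,\ \E\psi\le(1-t)\Lambda\}$. This set is convex and weakly compact in $L^2$. On it, $I(\varphi,\cdot)$ is convex and norm continuous, hence weakly lower semicontinuous. Fan's theorem \cite{Fan} allows the exchange of minimum and supremum for a real function that is convex and lower semicontinuous on a compact convex set in one argument, and concave on a convex set in the other. Thus $\min_{\Psi'}\sup_{\Phi'}I=\sup_{\Phi'}\min_{\Psi'}I$.

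By \eqref{e:w}, replacing $\psi\in\Psi$ by $\min\{(1-t)\psi,B\}\in\Psi'$ increases $I$ by at most $t\Lambda/(2\sigma^2)+\Lambda/(2B)$. It remains to take $t$ small and $B$ large.

\section{Proof of Lemma~\ref{l:metric}}

\emph{The least favorable noise:} Let $\bar w(t)$ be the integral of $w(\cdot,t)$ against a regular conditional law of $H$ given $\cJ^*$. For each $\omega$, this function is either identically zero, or continuous and strictly decreasing to zero. The second case has positive probability because $R'>0$. For $\lambda>0$, let
\[
\psi^\lambda=\min\{t\ge0:\bar w(t)\le\lambda\}\le1/(2\lambda).
\]
The mean $\E\psi^\lambda$ is continuous in $\lambda$, vanishes for $\lambda\ge1/(2\sigma^2)$, and tends to infinity as $\lambda\to0$. Choose $\lambda$ with $\E\psi^\lambda=\Lambda$. Set $\psi=\psi^\lambda$, $Q=\psi+\sigma^2$ and $W=w(H,\psi)$. If $\cJ=\cF$, then $Q$ is a function of $H$. In general $\E[W|\cJ^*]=\bar w(\psi)\le\lambda$, with equality where $\psi>0$. Hence $\E W\psi=\lambda\Lambda$. The variable $c=C(H^2/Q)+W\psi$ is nonnegative and in $L^2$, and
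\begin{equation}\label{e:c}
\E c-\lambda\Lambda=I(\varphi,\psi)>R'.
\end{equation}

\emph{The metric:} The Gaussian information density
\[
\imath(x,y,h,q)=C(h^2/q)+\frac{y^2}{2(h^2+q)}-\frac{(y-hx)^2}{2q}
\]
satisfies $\E e^{\imath(X,y,h,q)}=1$. Averaging over $X$ and $V$ only, we also have
\[
\E_{X,V}\,\imath(X,HX+s+V,H,Q)=C(H^2/Q)-W(s^2-\psi)=c-Ws^2.
\]
For $0<\kappa<1$, let $\mu_\infty=\log(\kappa+(1-\kappa)e^{\imath})$. For $B\ge\max\{1,-\log\kappa\}$ and $v=(x,y,h,q)$, let
\[
\mu_B(v)=\min\Big\{B,\ \inf_{v'}\Big(\mu_\infty(v')+B\sum_{j=1}^4|v_j-v'_j|\Big)\Big\}.
\]
This function is $B$-Lipschitz in each argument and takes values in $[\log\kappa,B]$. It increases to $\mu_\infty$ as $B\to\infty$, so it satisfies \eqref{e:exp}. By monotone convergence,
\[
\bar\mu_B(H,Q,s)\uparrow\bar\mu_\infty(H,Q,s)\ge\log(1-\kappa)+c-Ws^2.
\]
For $S>0$, define
\[
\Delta=\max_{|s|\le S}\big|\log(1-\kappa)+c-Ws^2-\bar\mu_B(H,Q,s)\big|^+\le c-\log\kappa.
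\]
Dini's theorem and dominated convergence show that $\E\Delta\to0$ as $B\to\infty$. For every real $s$,
\begin{equation}\label{e:low}
\bar\mu_B(H,Q,s)\ge\log(1-\kappa)+c-\Delta-Ws^2\ind\{|s|\le S\}-(c-\log\kappa)\ind\{|s|>S\}.
\end{equation}

\emph{Time averages:} Below, $o_{\bbP}(1)$ denotes a term that tends to zero in probability, uniformly over strategies. The sequence $s_i^2\ind\{|s_i|\le S\}$ is bounded and $\cJ$-adapted. Applying Theorem~\ref{t:struct}(ii) to $f=W-\E[W|\cJ^*]$ gives
\[
\frac1n\sum_iW_is_i^2\ind\{|s_i|\le S\}\le\frac\lambda n\sum_is_i^2+o_{\bbP}(1)\le\lambda\Lambda+o_{\bbP}(1).
\]
At most $n\Lambda/S^2$ indices have $|s_i|>S$. We average \eqref{e:low} over time, apply the Cauchy--Schwarz inequality to its last term, and use the ergodic theorem. The result is
\[
\frac1n\sum_i\bar\mu_B(H_i,Q_i,s_i)\ge\E c-\lambda\Lambda+\log(1-\kappa)-\frac{\sqrt\Lambda}S\|c-\log\kappa\|_2-\E\Delta-o_{\bbP}(1).
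\]
Choose $\kappa$ small, then $S$ large, then $B$ large. By \eqref{e:c}, $\mu=\mu_B$ satisfies \eqref{e:mean}.

\section{Proof of Lemma~\ref{l:code}}

Fix $z$. Let $v(\vc x')=\E b_z(\vc X,\vc x')/\beta\in[0,1]$, and let $S=\sum_{k,m}v(\vc X(k,m))$. Then $\E S\le Ke^{-n\rho}/\beta$. By independence,
\[
\E e^{n\rho S}\le\exp\big((e^{n\rho}-1)\E S\big)\le e^{K/\beta}.
\]
Therefore $\bbP\{S>L\}\le e^{K/\beta}e^{-(c_0+1)n}$.

Reveal the codewords in lexicographic order, and let
\[
U_{k,m}=\min\Big\{1,\sum_{m'<m}b_z(\vc X(k,m),\vc X(k,m'))\Big\}.
\]
Given the earlier codewords, $U_{k,m}$ has mean at most $\beta\sum_{m'<m}v(\vc X(k,m'))$. The average of these conditional means over $(k,m)$ is at most $\beta S/K$. By the Azuma--Hoeffding inequality, the average of the $U_{k,m}$ exceeds $\beta S/K+1/n$ with probability at most $\exp(-2KM/n^2)$.

The terms with $m'>m$ are treated in the same way, revealing the codewords in reverse order. Hoeffding's inequality gives the same probability bound for the event that the average of $u_z(\vc X(k,m))$ exceeds $\E u_z(\vc X)+1/n$. Outside these four exceptional events, \eqref{e:code} holds. Since $M$ grows exponentially, a union bound over the at most $e^{c_0n}$ indices finishes the proof.

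\section{Proof of Lemma~\ref{l:forge}}

Let $\mathcal B(\vc a)=\{|F_i-a_i|\le\eta\text{ for all }i\in[r]\}$. It suffices to find $r$ and $\eta$ such that
\begin{equation}\label{e:forge}
\sup_{\cJ\text{-adapted }\vc a}\bbP(\mathcal B(\vc a))\le\eps.
\end{equation}
Indeed, let $\pi=\esssup_{\vc a}\bbP(\mathcal B(\vc a)|\cJ)$. Two adapted vectors can be pasted together along any event in $\cJ$, so this family of conditional probabilities is closed under pairwise maxima. Hence $\E\pi$ equals the supremum in \eqref{e:forge}. The claim for general $t$ follows by stationarity.

Let $\mathcal G=\cJ\vee\sigma(F_k:k<0)$ and $\mathcal G_i=T^{-i}\mathcal G$. There are two cases.

\emph{Case (a): $F$ is not $\mathcal G$-measurable.} Then there are numbers $c_1<c_2$ for which
\[
\kappa=\min\{\bbP(F\le c_1|\mathcal G),\ \bbP(F\ge c_2|\mathcal G)\}
\]
has positive mean. Take $\eta<(c_2-c_1)/2$, and let $E_i=\ind\{|F_i-a_i|>\eta\}$. This variable is $\mathcal G_{i+1}$-measurable. Since $a_i$ is $\mathcal G_i$-measurable, $\E[E_i|\mathcal G_i]\ge\kappa_i$. On $\mathcal B(\vc a)$ we thus have
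\[
\frac1r\sum_{i=1}^r\big(\E[E_i|\mathcal G_i]-E_i\big)\ge\frac1r\sum_{i=1}^r\kappa_i.
\]
The left side is an average of martingale differences and has second moment at most $1/r$. The right side tends to $\E\kappa>0$. So \eqref{e:forge} holds for large $r$.

\emph{Case (b): $F$ is $\mathcal G$-measurable.} Let $Z=(F_k)_{k\le0}$. By induction,
\begin{equation}\label{e:rec}
F_i\text{ is }\cJ_i\vee\sigma(Z)\text{-measurable for all }i\ge1.
\end{equation}
Choose countably many $\cJ$-measurable sequences $Z^{(j)}$ for which $\Omega_0=\bigcup_j\{Z=Z^{(j)}\}$ has the largest possible probability. Then, up to a null set, $\Omega_0$ contains $\{Z=Z'\}$ for every $\cJ$-measurable $Z'$.

By \eqref{e:rec}, on $\{Z=Z^{(j)}\}$ the sequence $Z\circ T=(Z,F_1)$ agrees with a $\cJ_1$-measurable sequence. Hence $\Omega_0\subset T^{-1}\Omega_0$ up to a null set, and ergodicity gives $\bbP(\Omega_0)\in\{0,1\}$. If $\bbP(\Omega_0)=1$, then by \eqref{e:rec} the least $j$ with $Z=Z^{(j)}$ is a hint for $F$. Since $F$ is not trackable, $\bbP(\Omega_0)=0$.

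It follows that the conditional law $\nu$ of $Z$ given $\cJ$ almost surely has no atoms, for otherwise a measurable choice $Z'$ of an atom would give $\bbP\{Z=Z'\}>0$. Consider the sets
\[
\{z:\ |z_k-c_k|<2/r\text{ for }-r<k\le0\},\qquad c\in\mathbb Q^r.
\]
In the usual product metric their diameters tend to zero as $r\to\infty$, uniformly in $c$. An atomless probability measure on a Polish space gives uniformly small mass to sets of small diameter. So the supremum over $c$ of their $\nu$-masses tends to zero almost surely, and hence in mean.

For any adapted $\vc a$, the vector $(a_1,\ldots,a_r)\circ T^{-r}$ is $\cJ$-measurable. With $\eta=1/r$, the probability of $\mathcal B(\vc a)$ is therefore at most the mean of this supremum. This proves \eqref{e:forge} for large $r$.

\end{document}
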